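# Undecidable Termination and Degeneracy of the Cone Partitioning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cone partitioning algorithm with pure $\omega$-subdivisions, run with zero tolerance. Let $f$ be any concave function on $\mathbb R^n$ with bounded upper level sets. For $n\ge 12$ we construct a one-parameter family of rational instances for which it is undecidable whether the algorithm stops. For $n\ge 8$ we construct an open set of polytopes on which the algorithm, started from a specified vertex, never stops and never generates an optimal solution. For $n\ge 18$ we construct a rational instance on which it generates a nested sequence of cones that is degenerate in Tuy's sense.

**Key words:** Cone partitioning, $\omega$-Subdivision, Concave minimization, Finite termination, Undecidability, Nondegeneracy

## 1. Introduction

This paper deals with the problem

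$$(CP)\qquad \min\{f(z)\mid z\in P\},$$

where $P\subset\mathbb R^n$ is a full dimensional polytope and $f:\mathbb R^n\to\mathbb R$ is concave with bounded upper level sets. This assumption on $f$ is in force throughout.

The conical approach to $(CP)$ goes back to Tuy [17]. His algorithm covers $P$ by cones, and Zwart [19] found that it can cycle. The repair of Bali [2] and Zwart [20] is to partition instead: a cone that survives the deletion test is split through the solution $\omega$ of the linear program used in the test. Convergence of this rule resisted proof for a long time. An argument of Jacobsen [7] had a gap, and Tuy [18] showed that convergence would follow from a *nondegeneracy* condition, which bounds the normals of certain hyperplanes along nested sequences of cones. Jaumard and Meyer [8, 9] and Locatelli [12] then proved convergence without deciding that condition, and Kuno and Ishihama [11] gave a proof based on a weaker one.

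It follows from this work that the algorithm stops for every positive tolerance. Finiteness for zero tolerance is posed as an open question in [8]. For the related simplicial algorithm, finiteness has been obtained under extra hypotheses [13] or with extra operations [14]. General background is in Horst and Tuy [6].

One might hope that an infinite run, like cycling in the simplex method, requires special data, disappears under perturbation, or can at least be recognized. We show that none of this is true, and that Tuy's condition can fail. For zero tolerance and **every** $f$ as above, we prove the following.

- If $n\ge 8$, there is an open set of polytopes on which the algorithm, started from a specified vertex, runs forever without generating an optimal solution (Theorem 2).
- If $n\ge 12$, termination is undecidable, even when all the data are fixed except one edge of the initial cone (Theorem 3).
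- If $n\ge 18$, the algorithm can generate nested cones whose normals grow exponentially (Theorem 4).

In our instances, three edges of the current cone turn around the optimal vertex along a pentagram, and the other edges stay fixed. Each linear program moves away from the vertex until one block of coordinates is exhausted. The proportions within that block were set by earlier iterations, so they can carry a message. In this way the subdivision points can be made to follow an orbit of any rational continuous piecewise affine map of a polytope into itself, in a dimension that depends only on that of the polytope (Theorem 10).

Several ingredients come from earlier work. The dual hyperplane is that of [8]. Realizing a map as the solution of a parametric program is the idea of inverse parametric optimization [1, 4]. That piecewise affine maps of the plane simulate machines is due to Koiran, Cosnard and Garzon [10]. The pentagon is reminiscent of Hoffman's cycling example [5], and Disser and Skutella [3] showed that runs of the simplex method can carry out other computations.

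Section 2 recalls the basic operations. Section 3 gives the algorithm and states the results. The common construction is in Section 4. Termination is treated in Section 5 and degeneracy in Section 6, and Section 7 concludes.

## 2. Basic operations

### 2.1. INSTANCES

An *instance* is a pair $(K^0,P')$, where $K^0$ is a cone generated by $n$ independent vectors, $P'$ is a polyhedron with the origin $O$ in its interior, and $P=K^0\cap P'$ is bounded. An instance is obtained from $(CP)$ by moving a nondegenerate vertex of $P$ to $O$. The constraints binding there define $K^0$, and the others define $P'$.

### 2.2. $\gamma$-EXTENSIONS

For $\gamma<f(O)$ let $g_\gamma$ be the gauge of the compact convex set $\{f\ge\gamma\}$. The $\gamma$-extension along $u\ne0$ is $u/g_\gamma(u)$. Since level sets are bounded, no truncation is needed; in the terms of [8], the set $C$ is taken large enough to play no role.

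By concavity, each ray from $O$ crosses the level $\gamma$ exactly once. Hence $g_\gamma(z)$ is less than, equal to or greater than $1$ according as $f(z)$ is greater than, equal to or less than $\gamma$. Moreover $g_\gamma(z)$ is nondecreasing in $\gamma$, and it is continuous jointly in $\gamma$, $z$ and the position of the origin.

### 2.3. DELETION TEST

For a cone $K$ with $n$ independent edges, let $\ell_{K,\gamma}$ be the linear form that agrees with $g_\gamma$ on the edges. Then $g_\gamma\le\ell_{K,\gamma}$ on $K$. The test solves

$$LP(K,\gamma)\qquad \max\{\ell_{K,\gamma}(z)\mid z\in K\cap P'\}.$$

Let $\tilde\rho(K)$ be its value and $\tilde\omega(K)$ an optimal solution. If $\tilde\rho(K)\le1$, then $f\ge\gamma$ on $K\cap P'$ and the cone is deleted.

By duality [8, Propositions 1 and 2], there is a linear form $\hat\alpha$ such that $\hat\alpha\le1$ on $P'$ and $\tilde\rho\,\hat\alpha\ge\ell_{K,\gamma}$ on $K$, with equality on every edge that has a positive coefficient in $\tilde\omega$. The forms $\hat\alpha$ are bounded, because $O\in\operatorname{int}P'$.

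We also put $\tilde\alpha(K)=\ell_{K,\gamma}/\tilde\rho(K)$. An infinite nested sequence of cones $K_k$ is *nondegenerate* if $\liminf\|\ell_{K_k,\gamma_k}\|<\infty$, where $\gamma_k$ is the level used for $K_k$ [6, 18]. For undeleted cones this is equivalent to $\liminf\|\tilde\alpha(K_k)\|<\infty$.

### 2.4. $\omega$-SUBDIVISION

For each edge of $K$ that has a positive coefficient in $\tilde\omega(K)$, replace that edge by the ray through $\tilde\omega(K)$. The resulting *subcones* cover $K$ and have disjoint interiors.

## 3. Cone partitioning algorithm

We use the algorithm of [8] with tolerance zero.

**CP$\omega$ algorithm**

**Step 1.** Let $\bar f$ be the least value of $f$ at $O$ and at the points where the edges of $K^0$ leave $P'$. Solve $LP(K^0,\bar f)$. Stop if $\tilde\rho(K^0)\le1$; otherwise put $\mathcal L=\{K^0\}$.

**Step 2.** Remove from $\mathcal L$ a cone with largest $\tilde\rho$, and subdivide it through its point $\tilde\omega$.

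**Step 3.** Solve $LP(K,\bar f)$ for each subcone $K$, and add to $\mathcal L$ those with $\tilde\rho(K)>1$.

**Step 4.** Replace $\bar f$ by the least of $\bar f$ and the values $f(\tilde\omega(K))$ just obtained.

**Step 5.** Stop if $\mathcal L$ is empty; otherwise go to Step 2.

Ties may be broken arbitrarily. The points *generated* are those of Step 1 and the points $\tilde\omega(K)$. A *branch* is an infinite sequence $K_0=K^0,K_1,\dots$ of subdivided cones, each a subcone of the preceding one. The algorithm commutes with linear changes of coordinates.

We need the following form of the convergence theorem. The argument is that of Jaumard and Meyer [8], and we include it for completeness.

PROPOSITION 1. *Suppose that $\bar f<f(O)$ in Step 1. Every cone that enters $\mathcal L$ is eventually subdivided. Along every branch, the points $\tilde\omega$ have a cluster point that is an optimal solution.*

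*Proof.* Only infinite runs need proof. Let $\gamma^*$ be the limit of $\bar f$. Consider a branch, and index its data by $k$. For $l\ge k$ we have $\ell_l\le\ell_k$ on $K_l$, so

$$1<\tilde\rho_l\le\tilde\rho_k\,\hat\alpha_k(\tilde\omega_l)\le\tilde\rho_k. \tag{1}$$

Thus $\tilde\rho_k$ decreases to some $\rho^*\ge1$. One of the $n$ edge positions is replaced infinitely often. If $1\le k<k'$ are consecutive times at which this happens, then

$$\tilde\rho_{k'}\hat\alpha_{k'}(\tilde\omega_k)=g_{\gamma_{k'}}(\tilde\omega_k)\le1,$$

where the inequality comes from Step 4. Pass to a subsequence of such pairs along which $\tilde\omega_k\to\bar\omega$ and $\hat\alpha_{k'}\to\bar\alpha$. By (1), $\hat\alpha_{k'}(\bar\omega)\ge\rho^*/\tilde\rho_{k'}$, so $\bar\alpha(\bar\omega)\ge1$. Therefore $\rho^*\le g_{\gamma^*}(\bar\omega)\le1$. This gives $\rho^*=1$ and $f(\bar\omega)=\gamma^*$.

An infinite run has a branch, by König's lemma. Hence cones with $\tilde\rho$ arbitrarily close to $1$ are selected, and no cone stays in $\mathcal L$ forever. Each $z\in P$ then lies in a deleted cone or in all cones of a branch. In both cases $g_{\gamma^*}(z)\le1$, so $\gamma^*$ is the optimal value. $\square$

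Our main results follow. In each of them, $f$ is an arbitrary concave function on $\mathbb R^n$ with bounded upper level sets.

THEOREM 2. *Let $n\ge8$. There is a nonempty open set of systems of $2n$ linear inequalities in $\mathbb R^n$ with the following property. Each system defines a polytope, its first $n$ inequalities determine a nondegenerate vertex, and CP$\omega$ started from that vertex neither stops nor generates an optimal solution.*

THEOREM 3. *Let $n\ge12$. There are a rational polyhedron $P'$ and rational vectors $u^0,\dots,u^n$ such that the cones*

$$K^0(x)=\operatorname{cone}\{u^1+xu^0,u^2,\dots,u^n\},\qquad 0\le x\le1,$$

*form instances with $P'$, all with the same unique optimal solution, and such that the set*

$$\{\nu\in\mathbb N\mid \text{CP}\omega\text{ stops on }(K^0(2^{-\nu}),P')\}$$

*is undecidable. No computable function of $\nu$ bounds the number of iterations of those runs that stop.*

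THEOREM 4. *Let $n\ge18$. There is a rational instance on which CP$\omega$ generates a branch $\{K_k\}$ with $\|\tilde\alpha(K_k)\|\ge c_0\beta^{-k}$ for all $k$, where $c_0>0$ and $0<\beta<1$. In particular, this branch is degenerate.*

## 4. A branch that turns around the optimal vertex

### 4.1. ADAPTED COORDINATES

Write $z=(\sigma,\xi,y)\in\mathbb R\times\mathbb R^2\times\mathbb R^J$, where $|J|=n-3$. We also use $\sigma,\xi,y$ for the coordinate maps. Let $v=(1,0,0)$, and let $b^j$ $(j\in J)$ be the unit vectors of $\mathbb R^J$.

We call $f$ *$\theta$-adapted*, with constants $r>0$ and $\gamma_1$, if $f(v)<\gamma_1<f(O)$ and, for all $\gamma\in[f(v),\gamma_1]$, $j\in J$ and $\|d\|\le r$,

$$\left|\frac{g_\gamma(b^j)}{g_\gamma(v)}-1\right|\le\theta,\qquad \left|\frac{g_\gamma(v+d)}{g_\gamma(v)}-\sigma(v+d)\right|\le\theta\|d\|. \tag{2}$$

PROPOSITION 5. *For every $\theta>0$ there are $r$, $\gamma_1$ and a rational invertible matrix $B_0$ such that $z\mapsto f(z_0+Bz)$ is $\theta$-adapted with constants $r,\gamma_1$ for all $(z_0,B)$ near $(O,B_0)$.*

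*Proof.* Choose a point $v^\circ$ at which $f$ is differentiable and $\gamma^\circ=f(v^\circ)<f(O)$. The gradient there is nonzero, so $\{f\ge\gamma^\circ\}$ has a single supporting hyperplane at $v^\circ$. Hence $g_{\gamma^\circ}$ is differentiable at $v^\circ$. Let $B^\circ$ have first column $v^\circ$. Let its other columns be a basis of the kernel of $\nabla g_{\gamma^\circ}(v^\circ)$, scaled so that $g_{\gamma^\circ}=1$ on each of them.

Let $G$ be the normalized gauge $g_\gamma/g_\gamma(v)$ of $z\mapsto f(z_0+Bz)$. It is convex and depends continuously on $(z_0,B,\gamma)$. For the parameters $(O,B^\circ,\gamma^\circ)$ it equals $1$ at each $b^j$ and has gradient $\sigma$ at $v$.

If finite convex functions $G_k$ converge pointwise to $G$ and $z_k\to z$, then $\partial G_k(z_k)$ eventually lies in any given neighborhood of $\partial G(z)$ [16, Theorem 24.5]. So for all parameters near $(O,B^\circ,\gamma^\circ)$, every subgradient of $G$ on some fixed ball around $v$ is within $\theta$ of $\sigma$. Integration along segments gives (2). Finally, take $\gamma_1$ slightly above $\gamma^\circ$, and $B_0$ rational and close enough to $B^\circ$. $\square$

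This is the only place where $f$ enters the construction. After changing coordinates, we may assume that $f$ is adapted to any accuracy we need.

### 4.2. PHASES AND MESSAGES

*Phases* are integers modulo $5$. Fix rational vectors $\xi_i$ close to $(\cos\frac{4\pi i}5,\sin\frac{4\pi i}5)$, and define linear forms $p_i,q_i$ on $\mathbb R^2$ by

$$\xi=p_i(\xi)\,\xi_{i-2}+q_i(\xi)\,\xi_{i-3}.$$

For the exact pentagon, $(p_i,q_i)$ takes the values $(\varphi,\varphi)$, $(-\varphi,-1)$, $(-1,-\varphi)$ at $\xi_i,\xi_{i-1},\xi_{i+1}$, where $\varphi=1.618\ldots$ We may therefore assume

$$1.6<p_i(\xi_i),\,q_i(\xi_i)<1.7,\qquad p_i(\xi_{i\pm1}),\,q_i(\xi_{i\pm1})<0,\qquad \langle\xi_i,\xi_l\rangle<\|\xi_i\|^2\ \ (l\ne i). \tag{3}$$

A *scheme* consists of:

- a partition of $J$ into nonempty blocks $J_0,\dots,J_4$ and a possibly empty block $J_*$;
- for each phase $i$, a polytope $A_i\subset\mathbb R^{J_i}$ of *messages*, which are vectors with positive entries of sum $1$;
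- numbers $\chi(a)\in[\frac12,1]$ and $\psi(a)\in[0,\frac15]$ for each message $a$ of each phase.

Let $w_i\in\mathbb R^J$ be constant on $J_{i-1}\cup J_*$, zero elsewhere, and of sum $1$. Viewing $\mathbb R^{J_i}$ as a subspace of $\mathbb R^J$, define the *model directions*

$$\bar d_i(a)=\big(\chi(a)-5-\psi(a),\ \xi_i,\ -a-\chi(a)w_i\big),\qquad a\in A_i.$$

Note that $\sigma+\sum_jy_j$ takes the value $-6-\psi(a)$ at $\bar d_i(a)$.

From now on $\tau>0$ is a sufficiently small rational number, and $\delta=\tau^2$. Constants in $O(\cdot)$ depend only on data fixed before $\tau$: the scheme, the cells of Section 5 and the map $L$ of Section 6.

Consider a linear form $\ell$ and a cone

$$K=\operatorname{cone}\{u^1,u^2,u^3,\ b^j\ (j\in J)\},\qquad u^h=v+s_hd^h.$$

We say that $(K,\ell)$ is *in phase $i$ with message $a\in A_i$* if the following hold.

- **(C1)** $0<s_3\le\tau$, $\ 0<s_2\le\tau s_3$, $\ 0<s_1\le\tau s_2$.
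- **(C2)** $\|d^h-\bar d_{i-h}(a^h)\|<\tau$ for some $a^h\in A_{i-h}$ $(h=1,2,3)$.
- **(C3)** The $J_i$-block of $d^h$ is $-\kappa_ha$, where $\kappa_h\ge0$ and $0<\kappa_1+\kappa_2+\kappa_3<4\delta$.
- **(C4)** $|\ell(u^h)-\sigma(u^h)|\le\tau s_h$ and $|\ell(b^j)-1|\le\tau$ for all $h$ and $j$.

Put $\Gamma(\xi)=(1+\chi(a^2))\,p_i(\xi)+(1+\chi(a^3))\,q_i(\xi)$.

PROPOSITION 6. *Under* (C1)–(C3) *the generators of $K$ are independent. Write $z=\sum_h\lambda_h(z)u^h/s_h+\sum_j\mu_j(z)b^j$, and let $d$ be a vector of norm $O(1)$.*

(i) *The point $v$ is interior to $K$.*

(ii) *For $j\in J_i$ we have $\mu_j(d)=y_j(d)+O(\tau)$. If* (C4) *also holds, then*

$$\ell(d)=\sigma(d)+\sum_{j\in J}y_j(d)+\Gamma(\xi(d))+O(\tau).$$

(iii) *If the $J_i$-block of $d$ is $-a$, there is a unique $s$ with $\mu_j(v+sd)=0$ for all $j\in J_i$. It satisfies $0<s\le\tau s_1$, and all other coefficients of $v+sd$ are positive.*

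*Proof.* Let $\Lambda(\sigma,\xi,y)=(s_1\sigma,\xi,y)$ and $Y^h=a^h+\chi(a^h)w_{i-h}$. The map $\Lambda$ fixes each $b^j$. By (C1) and (C2), it sends $u^1/s_1$, $u^2/s_2$, $u^3/s_3$ to within $O(\tau)$ of

$$(1,\xi_{i-1},-Y^1),\qquad(0,\xi_{i-2},-Y^2),\qquad(0,\xi_{i-3},-Y^3).$$

Together with the $b^j$, these three vectors form a basis whose matrix has an inverse of norm $O(1)$. So the generators of $K$ are independent, and the coefficients of $z$ equal those of $\Lambda z$ in this basis, up to $O(\tau\|\Lambda z\|)$.

Since $\Lambda d=(0,\xi(d),y(d))+O(\tau)$, we get $\lambda_h(d)=O(1)$ and

$$\mu(d)=y(d)+p_i(\xi(d))Y^2+q_i(\xi(d))Y^3+O(\tau).$$

The vectors $Y^h$ vanish on $J_i$, and the entries of $Y^h$ have sum $1+\chi(a^h)$. By (C4), the form $\ell-\sigma$ is $O(\tau)$ at $u^h/s_h$ and $1+O(\tau)$ at $b^j$. Hence $\ell(d)=\sigma(d)+\sum_j\mu_j(d)+O(\tau)$, which proves (ii).

Since $\Lambda v=s_1v$, we have, up to $O(\tau)$,

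$$\lambda(v)/s_1=\big(1,-p_i(\xi_{i-1}),-q_i(\xi_{i-1})\big),\qquad \mu(v)/s_1=Y^1-p_i(\xi_{i-1})Y^2-q_i(\xi_{i-1})Y^3.$$

Now $Y^1$ is positive on $J_{i-1}$, $Y^2$ on $J_{i-2}$, and $Y^3$ on $J_{i-3}\cup J_{i-4}\cup J_*$. By (3), the numbers $\lambda_h(v)/s_1$ and $\mu_j(v)/s_1$ for $j\notin J_i$ thus lie between two positive constants.

On the remaining block, (C3) gives the exact identity

$$\mu_{J_i}(z)=y_{J_i}(z)+\pi(z)\,a,\qquad \pi=\sum_h\kappa_h\lambda_h. \tag{4}$$

Here $0<\pi(v)=O(\delta s_1)$, which completes (i). In (iii), identity (4) gives $s=\pi(v)/(1-\pi(d))$. Since $\pi(d)=O(\delta)$, we have $0<s=O(\tau^2s_1)$. Such a step leaves the other coefficients positive. $\square$

We shall certify optimality with the forms

$$\alpha_t=\ell+\sum_{j\in J_i}t_j\mu_j,\qquad t\in\mathbb R^{J_i},$$

which play the role of $\hat\alpha$. Suppose that $t>0$ and that $\alpha_t\le0$ on the generators of a polyhedral cone $T$. Then

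$$\ell(z)\le\alpha_t(z)\le\alpha_t(v)\qquad\text{for } z\in K\cap(v+T). \tag{5}$$

Both inequalities are tight exactly when $\mu_{J_i}(z)=0$ and $z-v$ is a nonnegative combination of the generators on which $\alpha_t$ vanishes. If such points exist, they are precisely the maximizers of $\ell$.

Many generators are dealt with at once. By (3), $\Gamma(\xi_l)\le2$ for $l\ne i$. Proposition 6(ii) therefore shows that, for $0\le t=O(1)$,

$$\alpha_t(d)\le-1+O(\tau)\quad\text{if $d$ is within $\tau$ of $-v$, or of some $\bar d_l(a')$ with $l\ne i$.} \tag{6}$$

### 4.3. THE INSTANCES

Let $\eta=\sigma+2\sum_jy_j$. We shall take $P'=v+T$, where $T$ is generated by finitely many vectors on which $\sigma$ and $\eta$ are negative, and where $-v\in\operatorname{int}T$. Then $O\in\operatorname{int}P'$, and for some $c>0$,

$$\sigma(d)\le-c\|d\|,\qquad\eta(d)\le-c\|d\|\qquad(d\in T). \tag{7}$$

Let $M\ge1$ be a constant that bounds the norms of all directions $d$ used in generators $v+sd$. Once $T$ is fixed, choose coordinates in which $f$ is $\theta$-adapted with $\theta=\min\{c/2,\tau/M\}$. The initial scale $s_3$ is chosen last.

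PROPOSITION 7. *Let $K^0$ satisfy* (C1)–(C3), *with $s_3$ below a threshold that depends only on the scheme, $M$, $c$ and $r$. Then $(K^0,P')$ is an instance, and $v$ is its only optimal solution. If in addition*

$$f<\gamma_1\text{ at the point where the edge through }u^3\text{ leaves }P', \tag{8}$$

*then all levels used by CP$\omega$ lie in $[f(v),\gamma_1]$. Condition* (8) *holds for all sufficiently small $s_3$.*

*Proof.* We have $\eta(u^h)=1+O(s_3)$ and $\eta(b^j)=2$, so $\eta\ge0$ on $K^0$. By (7), $P$ is bounded, and it contains $v$ by Proposition 6(i).

Let $g=g_{f(v)}$, so that $g(v)=1$, and let $z=v+d\in P$ with $d\ne0$. If $\|d\|\le r$, then (2) and (7) give $g(z)\le1-c\|d\|/2<1$. For the case $\|d\|>r$, note that $g\le(1+O(s_3))\eta$ on the generators of $K^0$, and hence on $K^0$. Therefore

$$g(z)\le(1+O(s_3))(1-cr)<1.$$

In both cases $f(z)>f(v)$.

Condition (8) gives $\bar f<\gamma_1$ in Step 1. Finally, $v$ lies on the boundary of $P'$, and the gauge of $P'$ is continuous. So the point in (8) tends to $v$ as $s_3\to0$. $\square$

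We take the threshold to be at most $r/M$. By (2), condition (C4) then holds for the normalized objective $\ell=\ell_{K,\gamma}/g_\gamma(v)$, for every $\gamma\in[f(v),\gamma_1]$ and every cone $K$ of the above form whose scales do not exceed the initial one.

Write $K^0=\operatorname{cone}\{\omega_{-1},\omega_{-2},\omega_{-3},b^j\}$. Given further points $\omega_0,\omega_1,\dots$, put

$$K_k=\operatorname{cone}\{\omega_{k-1},\omega_{k-2},\omega_{k-3},\ b^j\ (j\in J)\}.$$

Call $k$ *regular* if $v\in\operatorname{int}K_k$, the point $\omega_k\ne v$ is the unique solution of $LP(K_k,\gamma)$ for every $\gamma\in[f(v),\gamma_1]$, and $\omega_k$ has a positive coefficient on $\omega_{k-3}$.

PROPOSITION 8. *Consider an instance as in Proposition 7 that satisfies* (8).

(i) *If every $k\ge0$ is regular, then $\{K_k\}$ is a branch, and CP$\omega$ never generates $v$.*

(ii) *Suppose that $0,\dots,N-1$ are regular, where $N\ge1$. Suppose also that $v\in\operatorname{int}K_N$, and that $v$ is the unique solution of $LP(K_N,\gamma)$ for every $\gamma\in[f(v),\gamma_1]$. Then CP$\omega$ generates $v$ and stops, after at least $N$ iterations.*

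*Proof.* For regular $k$,

$$\tilde\rho(K_k)>\ell_{K_k,\gamma}(v)\ge g_\gamma(v)\ge1.$$

So $K_k$ enters $\mathcal L$. It is subdivided by Proposition 1, and $K_{k+1}$ is one of its subcones. Since $v$ is interior to $K_{k+1}$, no other subcone contains $v$. This proves (i).

In case (ii) the algorithm reaches $K_N$ and generates $v$, after which $\bar f=f(v)$. Suppose that the run is infinite, and take a branch. By Proposition 1, its points $\tilde\omega$ cluster at $v$. Hence all its cones contain $v$, and it passes through $K_N$. Its next cone has $v$ as a generator. Let $\Phi$ be the facet of that cone opposite to $v$.

Let $K$ be any cone of the branch after $K_N$ that has $v$ as a generator. Its objective $\ell$ satisfies $\ell(v)=1<\ell(\tilde\omega)$. If $\tilde\omega$ had a positive coefficient on $v$, then for small $s>0$ the point $\tilde\omega+s(\tilde\omega-v)$ would lie in $K\cap(v+T)$ and have a larger objective value. So $\tilde\omega$ lies in the facet opposite to $v$.

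By induction, $v$ remains a generator along the branch, and all later points $\tilde\omega$ lie in $\Phi$. Since $\Phi$ is closed and does not contain $v$, this is a contradiction. $\square$

## 5. Termination

### 5.1. ONE ITERATION

In this section each $A_i$ has dimension $|J_i|-1$ and is the union of finitely many polytopes of that dimension, called *cells*. We require that on each cell $Z\subset A_i$ the function $\psi$ agrees with a linear form $\psi_Z$ whose coefficients lie in $[0,\frac15]$, and that $\psi>\psi_Z$ on $A_i\setminus Z$.

PROPOSITION 9. *For each $i$, let $d_i:A_i\to\mathbb R^n$ be affine on every cell, with $\|d_i(a)-\bar d_i(a)\|<\tau$ and with $J_i$-block equal to $-a$. Let $T$ be generated by all the $d_i(a)$ and by finitely many vectors within $\tau$ of $-v$. If $(K,\ell)$ is in phase $i$ with message $a$, then the maximizer of $\ell$ over $K\cap(v+T)$ is unique in the following two cases.*

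(i) *If $\chi(a^2)=\chi(a^3)=1$, it is the point $v+sd_i(a)$ of Proposition 6*(iii).

(ii) *If $\chi(a^2)=\frac12$, it is $v$.*

*Proof.* Among the $d_l(a')$, those where $a'$ is a vertex of a cell suffice as generators. For $a'\in A_i$, Proposition 6(ii) gives

$$\ell(d_i(a'))=\Gamma(\xi_i)-6-\psi(a')+O(\tau),\qquad \mu_{J_i}(d_i(a'))=-a'+O(\tau).$$

In case (ii), $\Gamma(\xi_i)<3.5\times1.7=5.95$. Together with (6) for $t=0$, this shows that $\ell$ is negative on every generator of $T$. So $v$ is the unique maximizer.

In case (i), $0.4<\Gamma(\xi_i)-6<0.8$. Take a cell $Z$ containing $a$, and $|J_i|$ linearly independent vertices $a'$ of $Z$. Impose $\alpha_t(d_i(a'))=0$ at these vertices. This is an $O(\tau)$ perturbation of the nonsingular system

$$\langle t,a'\rangle=\Gamma(\xi_i)-6-\psi_Z(a').$$

The solution of the latter is $t_j=\Gamma(\xi_i)-6-(\psi_Z)_j\in(0.2,0.8)$. So the perturbed system has a positive solution $t$ within $O(\tau)$ of this one.

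Since $d_i$ is affine on $Z$, the form $\alpha_t$ vanishes on $d_i(Z)$. At a vertex $a'\in A_i\setminus Z$ of another cell,

$$\alpha_t(d_i(a'))=\psi_Z(a')-\psi(a')+O(\tau)<0.$$

By (6), $\alpha_t$ is negative on the remaining generators.

By (5), the point $v+sd_i(a)$ is a maximizer, and every maximizer has the form $z=v+s'd_i(a')$ with $a'\in Z$, $s'\ge0$ and $\mu_{J_i}(z)=0$. Here $s'>0$, because $v$ is interior to $K$. Identity (4) reads $s'a'=\pi(z)a$. Both messages have sum $1$, so $a'=a$, and then $s'=s$. $\square$

### 5.2. AN OPEN SET OF INFINITE RUNS

*Proof of Theorem 2.* Let $J_0,\dots,J_4$ be singletons and $|J_*|=n-8$. Each phase has the single message $1$. Put $\chi=1$ and $\psi=0$. Obtain $d_i$ from $\bar d_i(1)$ by placing $-\delta$ in the three blocks $J_{i+1},J_{i+2},J_{i+3}$, where $\bar d_i(1)$ is zero.

The entries of $d_0,\dots,d_4$ in the blocks $J_0,\dots,J_4$ form the matrix $-(I+S/(n-7))+O(\delta)$, where $S$ is a cyclic shift of order five. This matrix is nonsingular, since $\det(I+S/(n-7))=1+(n-7)^{-5}$. We can therefore extend the $(\xi,y)$-parts of the $d_i$ to a basis of $\mathbb R^{n-1}$, and then adjoin minus the sum of this basis. For each of the $n-5$ added vectors $x$, form $(-1,\zeta x)$, where $\zeta>0$ is so small that its distance to $-v$ is less than $\tau$.

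Let $T$ be generated by these vectors and the $d_i$. The $(\xi,y)$-parts of the $n$ generators satisfy only one linear relation up to scaling, and its coefficients are positive. Also, $\sigma$ and $\eta$ are negative on all generators. Hence the generators are independent and $-v\in\operatorname{int}T$. In particular, $P'=v+T$ is defined by $n$ inequalities.

Take $\omega_{-h}=v+s_hd_{-h}$ $(h=1,2,3)$ with scales as in (C1) and Proposition 7. Then $K_0$ is in phase $0$. Suppose that $K_k$ is in phase $k$. Proposition 9(i) gives $\omega_k=v+sd_k$, and Proposition 6 shows that $k$ is regular. The cone $K_{k+1}$ is in phase $k+1$: (C1) holds by Proposition 6(iii), and (C3) holds because $d_k,d_{k-1},d_{k-2}$ have the entry $-\delta$ in $J_{k+1}$. By Proposition 8(i), the run is infinite and never generates $v$.

Now perturb slightly all coefficients and right-hand sides of the $2n$ inequalities. The apex $z_0$ of $K^0$, the apex of $P'$, and the edge directions of both cones vary continuously. Change coordinates by $z\mapsto z_0+Bz$, keeping the two $\xi$-columns of $B$, and choosing the others so that the apex of $P'$ is again $v$ and the corresponding edges of $K^0$ are again the $b^j$. By Proposition 5, $f$ remains adapted with the same constants.

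Keep the scales $s_h$, and rescale each perturbed $d_i$ so that its $J_i$-entry is $-1$. Because the blocks are singletons and the $\kappa_h$ are positive, (C2) and (C3) are open conditions. So are (8), the condition $-v\in\operatorname{int}T$, and the bounds on the distances of the generators of $T$ from $\bar d_i(1)$ or $-v$. Condition (7) persists if $c$ was chosen below its largest admissible value. The preceding induction therefore applies to every nearby system. $\square$

### 5.3. SIMULATION AND UNDECIDABILITY

THEOREM 10. *Let $Q$ be a rational polytope of dimension $m\ge1$, and let $n\ge2m+8$. Let $F:Q\to Q$ and $\chi:Q\to[\frac12,1]$ be continuous and piecewise affine, with rational data. There are a rational polyhedron $P'$ and cones $K^0(x)$, $x\in Q$, with $n-1$ fixed rational generators and one generator that is a rational affine function of $x$, such that all instances $(K^0(x),P')$ have the same unique optimal solution and the following hold.*

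(i) *If $\chi(F^k(x))=1$ for all $k\ge0$, then CP$\omega$ neither stops nor generates the optimal solution.*

(ii) *If $\chi(F^k(x))=1$ for $k<N$ and $\chi(F^N(x))=\frac12$, then CP$\omega$ generates the optimal solution and stops, after at least $N$ iterations.*

*Proof.* Let $|J_0|=|J_2|=m+1$, let $J_1,J_3,J_4$ be singletons, and let $|J_*|=n-2m-8$. Identify $Q$, by a rational affine map, with a polytope of messages in $\mathbb R^{m+1}$. Take this polytope for both $A_0$ and $A_2$.

In phases $1$ to $4$, use a single cell, $\chi=1$ and $\psi=0$. In phase $0$, use the given function $\chi$. Choose rational linear forms $H_1,\dots,H_e$ whose zero sets cut $A_0$ into cells on which $F$ and $\chi$ are affine, and put

$$\psi(a)=\tfrac1{10}\sum_ja_j+\zeta\sum_{l=1}^e|H_l(a)|.$$

For small rational $\zeta>0$, this function meets the requirements of Section 5.1.

Obtain $d_i(a)$ from $\bar d_i(a)$ by filling in some of its zero blocks:

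- in every phase $i$, put $-\delta$ in each singleton block among $J_{i+1},J_{i+2},J_{i+3}$;
- in phase $0$, put $-\delta F(a)$ in $J_2$;
- in phase $2$, put $-\delta a$ in $J_0$.

Let $T$ be generated by these vectors and by the vectors $-v\pm\frac\tau2u$, where $u$ runs over the unit coordinate vectors of the $(\xi,y)$-space. Then $T$ is rational and satisfies the hypotheses of Section 4.3 and of Proposition 9. Put

$$\omega_{-3}=v+s\,d_2(x),\qquad\omega_{-2}=v+\tau s\,d_3(1),\qquad\omega_{-1}=v+\tau^2s\,d_4(1),$$

where the rational $s>0$ is so small that Proposition 7 and (8) apply for every $x\in Q$. Only $\omega_{-3}$ depends on $x$, and it does so affinely.

Of the three phases that precede phase $0$, only phase $2$ has a nonzero $J_0$-block. Of the three that precede phase $2$, only phase $0$ has a nonzero $J_2$-block. So (C3) holds at each stage, and induction with Propositions 6 and 9(i) gives the following. As long as $\chi(a^2)=\chi(a^3)=1$, each index is regular, the cone $K_{5k}$ is in phase $0$ with message $F^k(x)$, and $K_{5k+2}$ is in phase $2$ with message $F^{k+1}(x)$. In particular, $\omega_{5k}-v$ is a positive multiple of $d_0(F^k(x))$.

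In case (i) this goes on forever, and Proposition 8(i) applies. In case (ii), the first direction with $\chi=\frac12$ is that of $\omega_{5N}$. It is the newest direction of $K_{5N+1}$, so the index $5N+1$ is still regular. In $K_{5N+2}$ it is the direction $d^2$, so the unique solution is $v$ by Proposition 9(ii). Proposition 8(ii) concludes the proof. $\square$

*Proof of Theorem 3.* Consider deterministic machines with two counters, whose instructions either increment a counter, or branch on whether a counter is zero and decrement it if it is not. By Minsky [15, Chapter 14], there is such a machine for which the set of $\nu$ such that it halts from counter values $(\nu,0)$ is undecidable. Number its states $0,\dots,S$, with $0$ initial and $S$ halting.

Let $Q=[0,2S+1]\times[0,1]$. Encode the state $q$ with counter values $\nu_1,\nu_2$ by the point

$$(2q+2^{-\nu_1},\ 2^{-\nu_2}).$$

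Each code lies in one of the pairwise disjoint boxes $(2q+I)\times I'$, where $I,I'\in\{[0,\frac12],\{1\}\}$. On a box with $q<S$, a step of the machine is given by a rational affine map into $Q$.

Triangulate $Q$ by cutting each square of the half-integer grid along a diagonal. Every box is a subcomplex. Define $F$ at the grid points of the boxes with $q<S$ by these affine maps, let it fix the other grid points, and interpolate on the triangles. Then $F$ maps $Q$ into $Q$ and carries out one step of the machine on each nonhalting code. Let $\chi$ be $\frac12$ at the grid points whose first coordinate is at least $2S$ and $1$ at the others, and interpolate likewise.

Apply Theorem 10 with $m=2$ to the starting points $(x,1)$, $0\le x\le1$. For $x=2^{-\nu}$, the algorithm stops if and only if the machine halts from $(\nu,0)$. When it stops, its number of iterations is at least the halting time. A computable bound on that number would therefore decide halting. $\square$

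## 6. Degeneracy

To make the normals grow, we let the $\xi$-coordinates shrink faster than the others. This is possible because the multipliers of three active constraints can cancel the slope of the objective in these two directions.

*Proof of Theorem 4.* Let $|J_i|=3$ for each phase, and $|J_*|=n-18$. Each phase has the single message $a=(\frac13,\frac13,\frac13)$. Put $\chi=1$ and $\psi=0$, so that $\Gamma=2(p_i+q_i)$ in phase $i$.

Let $L$ be a rational isomorphism of $\mathbb R^2$ onto the vectors of $\mathbb R^3$ with sum zero. The system

$$\langle t,a\rangle=\Gamma(\xi_i)-6,\qquad\langle t,L\xi\rangle=-\Gamma(\xi)\quad(\xi\in\mathbb R^2) \tag{9}$$

has a unique solution $t\in\mathbb R^3$. It tends to $(\Gamma(\xi_i)-6)(1,1,1)$ when $L$ is multiplied by a large factor. Fix $L$ so that $t>0$ in all five phases, and only then choose $\tau$.

Let $e(\xi)$ be the vector with $\sigma=0$, with second component $\xi$, with $L\xi$ in each block $J_0,\dots,J_4$, and with $0$ in $J_*$. For a rational $\beta<1$ close to $1$, define

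$$Rz=z+(\beta-1)\,e(\xi(z)).$$

The map $R$ fixes every vector with $\xi=0$, in particular $v$ and the $b^j$. It preserves $\sigma$, and it multiplies each $e(\xi)$ by $\beta$.

Obtain $d_i$ from $\bar d_i(a)$ by placing $-\delta a-(\beta^{-h}-1)L\xi_i$ in the block $J_{i+h}$, for $h=1,2,3$. Then

$$\text{the }J_{i+h}\text{-block of }R^{-h}d_i\text{ equals }-\delta a. \tag{10}$$

Put $d_i^0=d_i-e(\xi_i)$, a vector fixed by $R$. Let $T$ be generated by

$$d_i^0,\qquad e(\xi_i)-\delta v,\qquad -v\pm\tfrac\tau2b^j,$$

for all phases $i$ and all $j\in J$. The forms $\sigma$ and $\eta$ are negative on these generators, since the entries of $L\xi$ have sum zero.

To see that $-v\in\operatorname{int}T$, consider a linear form that is nonpositive on $T$ and nonnegative at $-v$. The generators $-v\pm\frac\tau2b^j$ force it to vanish at $v$ and at each $b^j$. It is then nonpositive at each $e(\xi_i)$. The $\xi_i$ span $\mathbb R^2$ positively, so the form is zero. Thus Section 4.3 applies to $T$.

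For $k\ge-3$ put

$$D_k=d_k^0+\beta^k\big(e(\xi_k)-\delta v\big)=R^kd_k-\delta\beta^kv,$$

where subscripts of $d$ and $\xi$ are read modulo $5$. These vectors have norm $O(1)$. Start from $\omega_{-h}=v+s_hD_{-h}$ $(h=1,2,3)$, with scales as in (C1) and Proposition 7. We show by induction that every $k\ge0$ is regular, and that $\omega_k=v+sD_k$ with $s$ positive and at most $\tau$ times the scale of $\omega_{k-1}$.

Let $i$ be the phase of $k$, and let $\delta_k=\delta\beta^k$. We apply $R^{-k}$ to $LP(K_k,\gamma)$. The three moving generators of $R^{-k}K_k$ have the directions

$$R^{-k}D_{k-h}=R^{-h}d_{i-h}-\delta\beta^{k-h}v\qquad(h=1,2,3).$$

They satisfy (C2) if $\beta$ is close enough to $1$, independently of $k$, and they satisfy (C3) by (10). The normalized objective becomes

$$\ell=\ell_{K_k,\gamma}\circ R^k/g_\gamma(v).$$

Its values at the generators are unchanged, and so are those of $\sigma$, so (C4) holds. Hence $(R^{-k}K_k,\ell)$ is in phase $i$. In particular $v\in\operatorname{int}K_k$, and for $k=0$ this justifies the use of Proposition 7.

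The cone $R^{-k}T$ is generated by the vectors $d_l^0$, $e(\xi_l)-\delta_kv$ and $-v\pm\frac\tau2b^j$. Determine $t\in\mathbb R^{J_i}$ from the three linear equations

$$\alpha_t(d_i^0)=0,\qquad \alpha_t(e(\xi))=\delta_k\,\alpha_t(v)\,\frac{\langle\xi_i,\xi\rangle}{\|\xi_i\|^2}\quad(\xi\in\mathbb R^2).$$

By Proposition 6(ii), they form an $O(\tau)$ perturbation of a system equivalent to (9). So they have a solution with $0<t=O(1)$, and $\alpha_t(v)=1+O(\tau)$.

The form $\alpha_t$ vanishes at $d_i^0$ and at $e(\xi_i)-\delta_kv$. For $l\ne i$, (3) and (6) give

$$\alpha_t(e(\xi_l)-\delta_kv)=\delta_k\alpha_t(v)\left(\frac{\langle\xi_i,\xi_l\rangle}{\|\xi_i\|^2}-1\right)<0,\qquad \alpha_t(d_l^0)=\alpha_t(d_l)+O(\tau)<0.$$

By (6), it is also negative at $-v\pm\frac\tau2b^j$.

The two generators on which $\alpha_t$ vanishes have sum $d_i-\delta_kv$, whose $J_i$-block is $-a$. By (5), the point $v+s(d_i-\delta_kv)$ of Proposition 6(iii) is a maximizer. It is the only one, because $\mu_{J_i}$ takes the independent values $-a-L\xi_i+O(\tau)$ and $L\xi_i+O(\tau)$ at those two generators. Applying $R^k$ gives $\omega_k=v+sD_k$ and completes the induction. By Proposition 8(i), $\{K_k\}$ is a branch.

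Finally, let $\gamma$ be the level used for $K_k$. Since $g_\gamma(v)\ge1$, Proposition 6(ii) and (3) give

$$\ell_{K_k,\gamma}(e(\xi_i))=g_\gamma(v)\,\beta^{-k}\,\ell(e(\xi_i))=g_\gamma(v)\,\beta^{-k}\big(\Gamma(\xi_i)+O(\tau)\big)\ge6\beta^{-k}.$$

There are only five vectors $e(\xi_i)$, and $\tilde\rho(K_k)\le\tilde\rho(K_0)$ by (1). Hence $\|\tilde\alpha(K_k)\|\ge c_0\beta^{-k}$ for some $c_0>0$. The rational change of coordinates of Proposition 5 affects only $c_0$. $\square$

## 7. Conclusion

For every concave objective with bounded upper level sets, pure $\omega$-subdivision with zero tolerance fails to terminate on an open set of polytopes when $n\ge8$, has undecidable termination when $n\ge12$, and can violate Tuy's nondegeneracy condition when $n\ge18$. The last fact shows that the passage from $\tilde\alpha$ to $\hat\alpha$ in [8] avoids a real obstacle, since on our branch the first is unbounded and the second is bounded.

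The infinite runs do not depend on tie breaking, because every linear program along the branch has a unique solution. They persist if the optimal value is supplied in Step 1, because this solution is the same for all levels in $[f(v),\gamma_1]$.

Our results do not cover variants that restart from a new apex or that mix in other subdivisions. We do not claim that the three dimensions are the smallest possible, and we do not know whether degenerate branches can occur on an open set of instances.

## References

1. Baes, M., Diehl, M. and Necoara, I. (2008), Every continuous nonlinear control system can be obtained by parametric convex programming, *IEEE Transactions on Automatic Control* 53: 1963–1967.
2. Bali, S. (1973), *Minimization of a Concave Function on a Bounded Convex Polyhedron*, Ph.D. Thesis, University of California at Los Angeles.
3. Disser, Y. and Skutella, M. (2013), The simplex algorithm is NP-mighty, arXiv:1311.5935.
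4. Hempel, A.B., Goulart, P.J. and Lygeros, J. (2015), Inverse parametric optimization with an application to hybrid system control, *IEEE Transactions on Automatic Control* 60: 1064–1069.
5. Hoffman, A.J. (1953), Cycling in the simplex algorithm, Report 2974, National Bureau of Standards.
6. Horst, R. and Tuy, H. (1993), *Global Optimization (Deterministic Approaches)*, 2nd edn., Springer, Berlin.
7. Jacobsen, S.E. (1981), Convergence of a Tuy-type algorithm for concave minimization subject to linear constraints, *Applied Mathematics and Optimization* 7: 1–9.
8. Jaumard, B. and Meyer, C. (1998), A simplified convergence proof for the cone partitioning algorithm, *Journal of Global Optimization* 13: 407–416.
9. Jaumard, B. and Meyer, C. (2001), On the convergence of cone splitting algorithms with $\omega$-subdivisions, *Journal of Optimization Theory and Applications* 110: 119–144.
10. Koiran, P., Cosnard, M. and Garzon, M. (1994), Computability with low-dimensional dynamical systems, *Theoretical Computer Science* 132: 113–128.
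11. Kuno, T. and Ishihama, T. (2015), A convergent conical algorithm with $\omega$-bisection for concave minimization, *Journal of Global Optimization* 61: 203–220.
12. Locatelli, M. (1999), Finiteness of conical algorithms with $\omega$-subdivisions, *Mathematical Programming* 85: 593–616.
13. Locatelli, M. and Raber, U. (2000), Finiteness result for the simplicial branch-and-bound algorithm based on $\omega$-subdivisions, *Journal of Optimization Theory and Applications* 107: 81–88.
14. Locatelli, M. and Thoai, N.V. (2000), Finite exact branch-and-bound algorithms for concave minimization over polytopes, *Journal of Global Optimization* 18: 107–128.
15. Minsky, M.L. (1967), *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs.
16. Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton.
17. Tuy, H. (1964), Concave programming under linear constraints, *Soviet Mathematics* 5: 1437–1440.
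18. Tuy, H. (1991), Normal conical algorithm for concave minimization over polytopes, *Mathematical Programming* 51: 229–245.
19. Zwart, P.B. (1973), Nonlinear programming: Counterexamples to two global optimization algorithms, *Operations Research* 21: 1260–1266.
20. Zwart, P.B. (1974), Global maximization of a convex function with linear inequality constraints, *Operations Research* 22: 602–609.
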